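\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\independent}{\mathrel{\perp\mkern-10mu\perp}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Principal optimal transport directions and the central subspace:\\ a corrected theorem with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method of principal optimal transport directions (POTD) reduces the dimension of a classification problem by extracting the principal components of the optimal displacement between two classes. The main theorem of Meng, Yu, Zhang, Ma and Zhong states that, given an eigen-gap, these components span the central subspace. We show that this is false as stated: the two spaces can be orthogonal, even for standardized predictors and error-free labels. Under the original hypotheses we prove a sharp bound on the angles between the spaces, by one line of inequalities. The bound gives the original conclusion whenever the transport map built in the original proof is valid, and whenever the relevant and irrelevant parts of the predictor are independent. A second short argument gives the conclusion for standardized elliptical predictors whose central subspace has less than half the ambient dimension.
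\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) replaces a predictor $X\in\RR^p$ by a few linear combinations $\B^TX$ that are as informative about a response $Y$ as $X$ itself, in the sense that
\begin{equation}\label{sdr}
Y\independent X\mid \B^TX.
\end{equation}
The smallest column space $\cS(\B)$ with this property is the central subspace \cite{cook,bingli}. Sliced inverse regression \cite{sir} estimates it from conditional means, and so finds at most one direction when $Y$ is binary. Meng et al.\ \cite{potd} proposed to transport one class optimally onto the other and to keep the leading eigenvectors of the second moment matrix of the displacement. Their main result \cite[Theorem 1]{potd} asserts that these eigenvectors span the central subspace of the Bayes classifier, provided only that this subspace exists and that there is an eigen-gap.

Some further hypothesis is needed, as the following example shows. Let $X_1$ be uniform on $(-2,2)$, let $G_2,\dots,G_p$ be standard normal, all independent, and put
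\begin{equation}\label{ex1}
Y=I(|X_1|>1),\qquad X_2=2Y+G_2,\qquad X_j=G_j\quad(j\ge3).
\end{equation}
The label depends on $X_1$ alone, and the central subspace is spanned by the coordinate vector $e_1$. The optimal map from class 1 to class 0 is $x\mapsto x-\sign(x_1)e_1-2e_2$. Its displacement has second moment matrix $\diag(1,4,0,\dots,0)$, so POTD selects $e_2$. After standardization the matrix is $\diag(3/4,2,0,\dots,0)$, and POTD still selects $e_2$.

\medskip\noindent\textbf{Our contributions.}
Because of \eqref{ex1}, the theorem cannot be proved in its printed generality. We prove a corrected version. Theorem~\ref{main} keeps the original hypotheses and bounds the error of POTD by the transport cost lost in projecting onto the central subspace. This loss is zero whenever the construction in \cite{potd} is valid, and we then obtain the whole of the original conclusion. The proof uses only Pythagoras' theorem and the definition of an optimal coupling. Theorem~\ref{sym} obtains the same conclusion from rotational symmetry, without requiring the loss to vanish. Finally, we give examples that rule out several natural repairs of the printed statement. We know of no earlier correction, and of no proof offered besides the one in \cite{potd}.

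\section{Preliminaries}

\textbf{Sufficient dimension reduction.}
Throughout, $Y\in\{0,1\}$ and $\EE\|X\|^2<\infty$. We call $\cS(\B)$ \emph{sufficient} for $Y$ if \eqref{sdr} holds, and write $\cS_{Y|X}$ for the intersection of all such subspaces. As in \cite{potd}, the object of study is the Bayes classifier
\[
Y^*=I\big(\EE(Y|X)\ge 1/2\big),
\]
which is assumed to take both values with positive probability. Since $Y^*$ is a function of $X$, a subspace $\cS(\B)$ is sufficient for $Y^*$ exactly when $Y^*$ is almost surely a function of $\B^TX$. We abbreviate $\cS=\cS_{Y^*|X}$, and let $P$ and $Q$ be the orthogonal projections onto $\cS$ and $\cS^\perp$.

\medskip\noindent\textbf{Optimal transport methods.}
Let $\mu$ and $\nu$ be the laws of $X$ given $Y^*=1$ and given $Y^*=0$. A coupling is a pair $(A,A')$ with $A\sim\mu$ and $A'\sim\nu$. Its cost is $\EE\|A-A'\|^2$, and the least cost is $W_2^2(\mu,\nu)$. Fix an optimal coupling and set
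\[
D=A-A',\qquad \bSig=\EE\,DD^T .
\]
By an optimal transport map we mean a map $\phi^*$ for which $(A,\phi^*(A))$ is an optimal coupling. For this coupling $\bSig$ is the matrix of \cite{potd}. When $X$ has a density, $\phi^*$ exists and is also the unique minimizer among invertible measure-preserving maps (Lemma~\ref{brenier}). Theorem~\ref{main} does not need a map to exist.

The matrix $\bSig$, and the reading of its trace as the transport cost, appear in Paty and Cuturi \cite{paty}. Niles-Weed and Rigollet \cite{spiked} introduced the spiked transport model, in which two laws differ on a subspace and share an independent component orthogonal to it. They showed that projection then preserves the Wasserstein distance; we reprove the case we need. For general laws, Muzellec and Cuturi \cite{detours} explain how a plan on a subspace is extended by coupling the conditional laws on its fibers. Closest to our counterexamples is the observation of Baptista, Hosseini and Hsu \cite{baptista} that a low-rank change of a Gaussian covariance need not give an optimal map with low-rank displacement. Our setting differs in that $\mu$ and $\nu$ are mutually singular and only the leading eigenvectors of $\bSig$ matter.

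\section{Motivation and Methodology}\label{motivation}

We begin by reviewing the argument in \cite[Supplement A]{potd}, which aims to identify the range of $\bSig$ with $\cS$ through two proofs by contradiction. For its Statement (I), that the range lies in $\cS$, it takes an optimal map $t$ between the projected laws $P_\#\mu$ and $P_\#\nu$, and compares $\phi^*$ with the lifted map
\begin{equation}\label{lift}
x\longmapsto t(Px)+Qx .
\end{equation}
The comparison requires \eqref{lift} to carry $\mu$ to $\nu$. This is justified in two steps, and both can fail. First, $QX\independent Y^*$ is inferred from $Y^*\independent X\mid PX$; example \eqref{ex1} refutes this. Second, the lifted map is taken to have the right joint law because its two components have the right laws; Example 3 below refutes this. Statement (II), the reverse inclusion, is argued without using the eigen-gap, and Example 4 shows that it is false without it.

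Our approach retains the comparison of costs, but applies it to a single number,
\[
\kappa=W_2^2(\mu,\nu)-W_2^2(P_\#\mu,P_\#\nu).
\]
Projecting a coupling cannot raise its cost, so $\kappa\ge0$. If \eqref{lift} does carry $\mu$ to $\nu$, it does so at cost $W_2^2(P_\#\mu,P_\#\nu)$, and hence $\kappa=0$. Thus the case $\kappa=0$ contains every distribution for which the original construction works.

Two simplifications follow. Pythagoras' theorem bounds $\EE\|QD\|^2$ by $\kappa$ directly, so no auxiliary maps or changes of coordinates are needed. Also, the span of the leading eigenvectors has by definition the same dimension as $\cS$. One inclusion therefore suffices, and the proof of Statement (II) can be dropped entirely.

\section{Theoretical results}

Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\bSig$, with orthonormal eigenvectors $v_1,\dots,v_p$. Put $r=\dim\cS$ and $\V_r=(v_1,\dots,v_r)$. Then $\|Q\V_r\|_F^2$ is the sum of the squared sines of the principal angles between $\cS(\V_r)$ and $\cS$. The hypotheses of \cite[Theorem 1]{potd} are the following.

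\begin{description}
\item[(H.1)] The central subspace exists, that is, $\cS$ is itself sufficient for $Y^*$.
\item[(H.2)] $\lambda_r>\lambda_{r+1}$, with the convention $\lambda_{p+1}=-\infty$.
\end{description}
The conclusion claimed there is
\begin{equation}\label{claim}
\cS(\V_r)=\cS_{Y^*|X}\subseteq\cS_{Y|X}.
\end{equation}
Here is the corrected statement. All proofs are in the Supplementary Material.

\begin{theorem}\label{main}
Under (H.1)--(H.2), we have $\cS_{Y^*|X}\subseteq\cS_{Y|X}$ and
\begin{equation}\label{bound}
\lambda_r\|Q\V_r\|_F^2\le\kappa .
\end{equation}
If $\kappa=0$, then \eqref{claim} holds. This is the case whenever $PX\independent QX$.
\end{theorem}

Equality holds in \eqref{bound} for example \eqref{ex1}, with both sides positive. The condition $PX\independent QX$ holds for a standardized Gaussian predictor, whatever $\cS$ may be. It also holds if $X$ has independent coordinates and $\cS$ is spanned by coordinate vectors, as in the four simulation models of \cite{potd}.

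A more common assumption in SDR is that $X$ is elliptical, so that it is spherically symmetric after centering and whitening. Then $PX$ and $QX$ are usually dependent, but symmetry can replace independence.

\begin{theorem}\label{sym}
Assume (H.1)--(H.2) and $p>2r$. Suppose that $X$ has a density, and that its law is invariant under every orthogonal map that fixes $\cS$ pointwise. Then \eqref{claim} holds.
\end{theorem}

The idea that symmetry forces an eigenvalue of high multiplicity on the irrelevant directions is familiar from invariant coordinate selection \cite{tyler}; see also \cite{portier} for its use in SDR. Here the uniqueness of the optimal coupling passes the symmetry on to $\bSig$.

\section{Counterexamples}

The following examples exist in every dimension $p\ge2$, including the range $p>4$ considered in \cite{potd}. In each, $X$ has a density, $Y^*=Y$, the classes are equally likely, and (H.1) holds. Section~\ref{verify} verifies all assertions made here.

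\medskip\noindent\textbf{Example 1: standardization does not suffice.}
In model \eqref{ex1}, condition (H.2) holds and $\cS(\V_1)\perp\cS$, both before and after whitening.

\medskip\noindent\textbf{Example 2: regular classes do not suffice.}
Let $Z$ be uniform on $[-1,1]^p$, let $Y$ be an independent fair coin, and put
\[
X=Z+(2Y-1)m,\qquad m=e_1+e_2/2 .
\]
Then (H.2) holds and $\cS(\V_1)\ne\cS$, both before and after whitening. A small scalar multiple of $X$, sampled independently, also satisfies the conditions (H.3)--(H.5) that \cite{potd} imposes for its convergence theorem.

\medskip\noindent\textbf{Example 3: assuming $QX\independent Y^*$ does not suffice.}
Take independent variables as follows: a fair coin $Y$, a uniform sign $\xi$, $Z_1$ uniform on $(-1,0)$, $Z_2$ uniform on $(-9,9)$, and standard normal $X_3,\dots,X_p$. Put
\[
X_1=10\xi+Y+Z_1,\qquad X_2=\xi(2Y-1)+Z_2 .
\]
Then $QX\independent Y^*$ and (H.2) hold, yet $\cS(\V_1)\perp\cS$, both before and after whitening.

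\medskip\noindent\textbf{Example 4: the eigen-gap cannot be dropped.}
Color the unit squares of the plane as a checkerboard. Let $(Z_1,Z_2)$ be standard normal conditioned to lie in a black square. Independently, let $Y$ be a fair coin and $X_3,\dots,X_p$ independent standard normal variables. Put $(X_1,X_2)=(Z_1+1-Y,Z_2)$. Then $PX\independent QX$ and $r=2$, but $\bSig$ has rank one.

\begin{table}[ht]
\centering
\caption{The four examples, before whitening.}
\medskip
\begin{tabular}{clll}
\toprule
Example & $\cS$ & $\bSig$ & $\cS(\V_r)$\\
\midrule
1 and 3 & $\spn(e_1)$ & $\diag(1,4,0,\dots,0)$ & $\spn(e_2)$\\
2 & $\spn(e_1)$ & $4mm^T$ & $\spn(e_1+e_2/2)$\\
4 & $\spn(e_1,e_2)$ & $e_1e_1^T$ & not determined if $p>2$\\
\bottomrule
\end{tabular}
\end{table}

\section*{Broader Impact}

POTD finds the directions along which one class must move to become the other. These need not be the directions that determine the label, and the discrepancy is present in the population, so more data will not remove it. Users who interpret the output as a central subspace need a condition on the predictor, such as those in Theorems~\ref{main} and~\ref{sym}. We have not examined the convergence rate in \cite[Theorem 2]{potd}. That result concerns the estimation of $\cS(\V_r)$, which by Example 2 can differ from $\cS$ under all of its hypotheses.

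\appendix
\section*{Supplementary Material}

\section{Proof of Theorem \ref{main}}

\begin{proof}
If $\cS(\B)$ is sufficient for $Y$, then $\EE(Y|X)$, and hence $Y^*$, is a function of $\B^TX$. Intersecting over all such $\B$ gives $\cS\subseteq\cS_{Y|X}$.

Since $\bSig\succeq\lambda_r\V_r\V_r^T$, and $(PA,PA')$ is a coupling of $P_\#\mu$ and $P_\#\nu$,
\[
\lambda_r\|Q\V_r\|_F^2\;\le\;\Tr(Q\bSig Q)\;=\;\EE\|QD\|^2\;=\;\EE\|D\|^2-\EE\|PD\|^2\;\le\;\kappa .
\]
If $r=p$, then $\cS(\V_r)=\RR^p=\cS$. Otherwise $\lambda_r>0$ by (H.2), so $\kappa=0$ forces $\cS(\V_r)\subseteq\cS$. Both spaces have dimension $r$, so they are equal.

Now let $PX\independent QX$. By (H.1), $Y^*$ is a function of $PX$, so $QX\independent(PX,Y^*)$. Given any coupling $(U,U')$ of $P_\#\mu$ and $P_\#\nu$, take an independent copy $Z$ of $QX$. Then $(U+Z,U'+Z)$ couples $\mu$ and $\nu$ at the same cost. Hence $\kappa=0$.
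\end{proof}

The last paragraph is the spiked-model observation of \cite[Proposition 3]{spiked}. Bounding principal angles by a trace is a standard device; compare the curvature lemma of \cite{vulei}.

\section{Technical Lemmas}

These lemmas are used only for Theorem~\ref{sym} and the examples. The first is Brenier's theorem \cite{brenier}; see \cite[Theorem 2.12]{villani}.

\begin{lemma}\label{brenier}
If $\mu$ and $\nu$ have densities and finite second moments, then the optimal coupling is unique in law. It has the form $(A,\phi^*(A))$, and $\phi^*$ has an almost everywhere inverse that carries $\nu$ to $\mu$.
\end{lemma}

\begin{lemma}\label{normal}
Suppose that $X$ has a density that is positive almost everywhere on a ball centered at $x_0$. Suppose that $Y^*=I(u^T(x-x_0)>0)$ almost everywhere on this ball, where $u\neq0$. Then every subspace sufficient for $Y^*$ contains $u$.
\end{lemma}

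\begin{proof}
Suppose that $Y^*=g(\B^TX)$ almost surely and $u\notin\cS(\B)$. Choose a short vector $w$ with $\B^Tw=0$ and $u^Tw>0$. For almost every sufficiently small $z$, we have $g(\B^T(x_0+z+w))=1$ and $g(\B^T(x_0+z-w))=0$. This is impossible, because the two arguments of $g$ are equal.
\end{proof}

\section{Proof of Theorem \ref{sym}}

\begin{proof}
Let $R$ be an orthogonal map that fixes $\cS$ pointwise. Then $PR=P$, and $Y^*$ is a function of $PX$, so $(RX,Y^*)$ has the law of $(X,Y^*)$. Thus $(RA,RA')$ is again an optimal coupling of $\mu$ and $\nu$, and Lemma~\ref{brenier} gives $R\bSig R^T=\bSig$. By (H.2), $\cS(\V_r)$ is a sum of full eigenspaces of $\bSig$, so it is invariant under every such $R$.

Let $v\in\cS(\V_r)$. Taking $R=P-Q$ shows that $Qv=(v-Rv)/2$ lies in $\cS(\V_r)$. If $Qv\ne0$, its images under all the maps $R$ span $\cS^\perp$. This gives $p-r\le r$, contrary to assumption. Hence $\cS(\V_r)\subseteq\cS$, and equality follows by dimension. The inclusion $\cS\subseteq\cS_{Y|X}$ is part of Theorem~\ref{main}.
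\end{proof}

\section{Verification of the examples}\label{verify}

By Lemma~\ref{brenier}, any optimal map that we exhibit is $\phi^*$. Centering does not change the displacements. If $\nu$ is a translate of $\mu$, the translation is optimal, since $\EE\|D\|^2\ge\|\EE D\|^2$ and $\EE D$ is the same for all couplings.

In Examples 1 and 3 the covariance matrix is diagonal. We treat the raw and whitened predictors together by multiplying the first two coordinates by $\sqrt a$ and $\sqrt b$. This leaves $\spn(e_1)$ unchanged, and in the original coordinates the cost becomes
\[
c(x,y)=a(x_1-y_1)^2+b(x_2-y_2)^2+\sum_{j\ge3}(x_j-y_j)^2 .
\]

\noindent\textbf{Example 1.}
The label is a function of $X_1$, so Lemma~\ref{normal} at $x_0=e_1$ gives (H.1) with $\cS=\spn(e_1)$. The covariance is $\diag(4/3,2,1,\dots,1)$, so $(a,b)$ is $(1,1)$ or $(3/4,1/2)$. Every coupling satisfies
\[
\EE|D_1|\ge\EE|A_1|-\EE|A_1'|=\tfrac32-\tfrac12=1,\qquad \EE D_2=2,
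\]
and therefore costs at least $a+4b$. The map $x\mapsto x-\sign(x_1)e_1-2e_2$ carries $\mu$ to $\nu$ at exactly this cost. Since $\EE\sign(A_1)=0$, the rescaled predictor has $\bSig=\diag(a,4b,0,\dots,0)$. In both cases $4b>a$, so (H.2) holds and $v_1=\pm e_2$. The same bound on $D_1$ shows that the optimal projected cost is $a$. Hence $\kappa=4b=\lambda_1$, and \eqref{bound} is an equality.

\medskip\noindent\textbf{Example 2.}
Here $Y=I(X_1>0)$ almost surely, and Lemma~\ref{normal} at $x_0=0$ gives (H.1) with $\cS=\spn(e_1)$. The classes are translates, so $\bSig=4mm^T$ and (H.2) holds. The covariance is $C=I_p/3+mm^T$. For the whitened predictor $C^{-1/2}X$ the classes are still translates, the central subspace is spanned by $C^{1/2}e_1$, and $v_1$ is parallel to $C^{-1/2}m$. These directions differ, because $Ce_1=e_1/3+m$ is not parallel to $m$.

Condition (H.3) of \cite{potd} asks for independent, identically distributed observations, and for classes with positive densities on convex supports and a finite moment of order above four. Condition (H.5) asks that the class proportion converge to a limit in $(0,1)$. Both clearly hold. Condition (H.4) asks, for $p>4$, that at most $\epsilon^{-p}$ balls of radius $\epsilon$ cover each class up to mass $\epsilon^{2p/(p-4)}$, which is vacuous for $\epsilon>1$. Scale $X$ so that each of the two cubes has diameter one. For $\epsilon\le1$, cut each cube into $\lfloor1/\epsilon\rfloor^p$ equal subcubes. Each has diameter less than $2\epsilon$, and so lies in the $\epsilon$-ball about its center.

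\medskip\noindent\textbf{Example 3.}
Almost surely, $Y=1$ exactly when $X_1\in(-10,-9)\cup(10,11)$. Lemma~\ref{normal} at $x_0=10e_1$ gives (H.1) with $\cS=\spn(e_1)$. Given $Y$, the variable $\xi(2Y-1)$ is a uniform sign, so $QX\independent Y^*$. The covariance is $\diag(301/3,28,1,\dots,1)$, so $(a,b)$ is $(1,1)$ or $(3/301,1/28)$. In both cases $b\le4a$ and $a<4b$.

The map $\phi(x)=x-e_1-2\sign(x_1)e_2$ carries $\mu$ to $\nu$. To see that it is optimal, put
\[
f(x)=2a\big(x_1-10\sign(x_1)\big)+4b\,x_2\sign(x_1).
\]
We claim that, for $x$ and $y$ in the support of $X$,
\begin{equation}\label{dual}
c(x,y)\ge f(x)-f(y)-(a+4b).
\end{equation}
If $x_1$ and $y_1$ have the same sign $s$, the left side minus the right side is
\[
a(x_1-y_1-1)^2+b(x_2-y_2-2s)^2+\sum_{j\ge3}(x_j-y_j)^2,
\]
which is nonnegative and vanishes when $y=\phi(x)$. If the signs differ, then $c(x,y)\ge18^2a=324a$. Since $|f|\le2a+40b$ on the support, the right side is at most $4a+80b\le324a$. This proves \eqref{dual}. The right side of \eqref{dual} has the same expectation under every coupling, so $\phi$ is optimal. As in Example 1, $\bSig=\diag(a,4b,0,\dots,0)$, so (H.2) holds and $v_1=\pm e_2$.

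\medskip\noindent\textbf{Example 4.}
The density of $X$ is positive almost everywhere, and $Y$ is determined by the color of the square containing $(X_1,X_2)$. Applying Lemma~\ref{normal} at the midpoints of a vertical edge and of a horizontal edge gives (H.1) with $\cS=\spn(e_1,e_2)$. Thus $PX\independent QX$. Finally, $\nu$ is the translate of $\mu$ by $e_1$, so $\bSig=e_1e_1^T$.

\end{document}
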